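# Sharding Squares the Oracle Complexity of High-Accuracy Nonsmooth Convex Optimization at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale training shards the optimizer: each worker receives one block of the gradient and updates the same block of the parameters. We study what this costs for Lipschitz convex minimization in dimension $d$, where an unsharded method reaches accuracy $\varepsilon$ with $O(d\log\frac1\varepsilon)$ gradients. Our shards have unlimited memory and computation, they see the loss to finite precision, and none owns more than three quarters of the coordinates. We prove that $\tilde\Omega(d^2)$ gradients are necessary. This holds for deterministic optimizers with exact subgradients when $\varepsilon\le d^{-2}$. It holds for randomized optimizers when $\varepsilon\le d^{-40}$ and the oracle has independent round-off of size $\varepsilon^{3/2}$. A sharded algorithm matches these bounds up to logarithms, and recovering the unsharded rate requires $\tilde\Omega(d)$ additional bits of communication per step. Finally, with exact subgradients, a randomized coordinate-wise optimizer that sees no loss and exchanges no messages still succeeds in $\mathrm{poly}(d,\log\frac1\varepsilon)$ steps.

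## 1 Introduction

Data-parallel training saves memory by splitting the optimizer across workers [1, 2]. A reduce-scatter hands each worker one block of the averaged gradient. The worker updates its block, and an all-gather assembles the next model. Nabli et al. [3] make compatibility with this scheme a design requirement. They set local-update methods aside for breaking it, and build ACCO around a generic optimizer applied shard by shard.

For Adam, the split changes nothing, since its update is already coordinate-wise. Methods that mix coordinates need extra communication or a special placement of the parameters [4, 5]. This leaves a basic question. Does sharding only exclude particular algorithms, or does it slow down every algorithm? Memory lower bounds do not answer it, because the shards may store every gradient they have ever received. The shards are also not isolated, since each one influences the gradients of the others.

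We answer this question for nonsmooth convex objectives. **(1)** At high accuracy, deterministic sharded optimizers need $\tilde\Omega(d^2)$ exact subgradients, against $\tilde O(d)$ without sharding. **(2)** The same holds for randomized optimizers under round-off far below the target accuracy. **(3)** With $B\le d$ extra bits per step, the complexity in both settings is $\tilde\Theta(d^2/(B+1))$, so sharing a few norms or inner products does not close the gap. **(4)** For a fixed number of shards and adversarial oracle errors of a small constant times $\varepsilon$, the deterministic complexity is $\tilde\Theta(\min\{\varepsilon^{-2},d^2\})$. **(5)** With exact subgradients, polylogarithmic dependence on $1/\varepsilon$ survives even when each coordinate sees only its own partial derivatives. These are worst-case statements about oracle calls, and we make no empirical claim about language models.

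**Table 1:** Oracle calls with no extra communication. $N$ is the number of shards. The lower bounds assume that no shard exceeds $3d/4$ coordinates. Sec. 3.1 defines the oracles.

| Optimizer | Sees loss | Oracle and range | Calls |
|---|---|---|---|
| Unsharded cutting plane [6] | not needed | inexact | $O(d\log\frac1\varepsilon)$ |
| Subgradient descent, any $N$ | not needed | inexact | $O(\varepsilon^{-2})$ |
| Any deterministic (Thm. 3.1) | yes | exact-gradient, $\varepsilon\le d^{-2}$ | $\tilde\Omega(d^2)$ |
| Any deterministic (Thm. 3.1) | yes | inexact, error $\Theta(\varepsilon)$ | $\tilde\Omega(\min\{\varepsilon^{-2},d^2\})$ |
| Any randomized (Thm. 3.2) | yes | round-off, $\varepsilon\le d^{-40}$ | $\Omega(d^2)$ |
| Thm. 3.3, any $N$ | yes | inexact, error $\le\varepsilon/(40\sqrt N)$ | $\tilde O(d^2)$ |
| Thm. 3.4(a), $N=2$ | no | gradient error $\le\varepsilon/20$ | $\tilde O(d^2)$ |
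| Thm. 3.4(b), any $N$, randomized | no | exact-gradient | $\mathrm{poly}(d,\log\frac1\varepsilon)$ |

## 2 Related work

**Communication in convex optimization.** Tsitsiklis and Luo [7] introduced the problem of minimizing a sum of functions held by different parties. Vempala, Wang and Woodruff [8] proved quadratic communication bounds for exactly solving linear systems and linear programs. Chen, Luo and Zhang [9] bound the rounds of restricted algorithm classes when the features are partitioned. In these models, information moves through messages. Here it also moves through the oracle, which reads every block of the query. Basu, Kerger and Molinaro [10] prove quadratic bounds when each query returns one coordinate bit or the sign of one inner product. For arbitrary one-bit questions, [11] gives a subquadratic bound. Our shards jointly receive the whole gradient, and the bound remains quadratic.

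**Memory-constrained optimization.** The closest techniques come from the question of Woodworth and Srebro [12] on memory and oracle complexity. Marsden et al. [13] hide a Nemirovski chain behind a barrier $\|Ax\|_\infty$. They show that many robustly independent vectors near $\ker A$ carry much information about $A$. Blanchard, Zhang and Jaillet [14] choose the chain adaptively against deterministic algorithms, and [15, 16] give stronger tradeoffs. We borrow the barrier, the information count and the adaptive chain. Our change is to show the barrier to one group of shards while forcing another group to satisfy it, which removes the need for a memory limit. Against randomized optimizers we replace the chain by a Wishart quadratic, whose matrix-vector complexity was studied by Braverman et al. [17].

**Uncoupled dynamics and signaling.** A sharded optimizer is an uncoupled learning rule [18] in a game with a common objective. That actions can carry messages is an old idea in decentralized control [19]. Our upper bounds apply it to an unknown channel that may be absent or one-way. They also use accuracy certificates for cutting planes [20] and the near-linearity of convex functions at random points [21].

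## 3 Method

### 3.1 Background and Notations

Norms are Euclidean and $\log$ has base 2. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $d$, $1/\varepsilon$ and the inverse oracle error. We consider convex 1-Lipschitz functions $f$ on $\mathcal D=[-2,2]^d$ whose minimum $f^*$ is attained at some $\theta^*$ with $\|\theta^*\|\le1$. Queries and outputs lie in $\mathcal D$. The goal is $f(\hat\theta)\le f^*+\varepsilon$, where $\varepsilon\le\frac12$. We write $\nabla f$ for an arbitrary fixed selection of subgradients of norm at most 1.

**Oracles.** A query $\theta$ returns a loss $\hat f$ and a gradient $g$. We use three precision models.

- *Exact-gradient:* $g=\nabla f(\theta)$, and $\hat f$ is $f(\theta)$ rounded to the nearest multiple of $\eta$.
- *Round-off:* each of the $d+1$ entries of $(f(\theta),\nabla f(\theta))$ receives fresh independent noise, uniform on $[-\nu,\nu]$.
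- *$\eta$-inexact:* the answer is arbitrary, subject to $|\hat f-f(\theta)|\le\eta$, $\|g\|\le2$, and $f(\theta')\ge f(\theta)+\langle g,\theta'-\theta\rangle-\eta$ for all $\theta'\in\mathcal D$.

The first oracle is $\eta$-inexact. The second is $4d\nu$-inexact when $\nu\le d^{-1/2}$.

**Sharded optimizers.** The coordinates are partitioned into $N$ shards. The partition is *balanced* if no shard has more than $3d/4$ coordinates. Shard $j$ follows a rule

$$
\theta_j^{(t+1)}=\mathtt{Opt}_j^{(t)}\big(g_j^{(1)},\dots,g_j^{(t)};\ \hat f^{(1)},\dots,\hat f^{(t)};\ b^{(1)},\dots,b^{(t)}\big).\tag{Sharded}
$$

The maps are arbitrary and, for randomized optimizers, may depend on a shared seed. The output is formed in the same way. The message $b^{(t)}\in\{0,1\}^B$ is visible to all shards. In the lower bounds it may be computed by a coordinator who sees the entire history. In the upper bounds the shards write it themselves.

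This covers Adam, arbitrary preconditioning within a shard, delayed updates and both stages of ACCO. Global clipping fits with $B$ equal to the size of one number. An optimizer that reads the other shards' parameters after the all-gather uses a model-sized message, which counts towards $B$.

### 3.2 The price of sharding: a constraint that only one side can see

**The gate.** A balanced partition can be split into two groups of shards, $X$ and $Y$, each with at least $d/4$ coordinates. Take an even $m=2k\le d/4$, and let $x,y\in\mathbb R^m$ be coordinates owned by $X$ and $Y$. Our functions ignore all other coordinates. For a random $k\times m$ matrix $A$, set

$$
\Gamma_0(x,y)=\max\Big\{\tfrac12\|x-y\|_\infty,\ \|Ax\|_\infty,\ \|y\|-1\Big\}.\tag{Gate}
$$

The proofs combine two facts.

1. The rows of $A$ appear only in the gradient of $X$. Apart from the message, each query gives $Y$ a logarithmic number of bits about them.
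2. The rest of the objective can be explored only when the gate is small, which forces $y$ near $\ker A$. We make it require $\tilde\Omega(d)$ independent directions. Each direction costs $Y$ about $d$ bits of information on $A$.

**Theoretical analysis.** Below, $c>0$ and $d_0$ are absolute constants. Appendix A contains all proofs.

**Theorem 3.1 (Deterministic).** *Let $0<\eta\le\varepsilon$. Put $D=\min\{d,\varepsilon^{-1/2}\}$ for the exact-gradient oracle, and $D=\min\{d,\eta/\varepsilon^2\}$ for the $\eta$-inexact oracle. Suppose $D\ge d_0$ and the partition is balanced. A deterministic sharded optimizer that always reaches accuracy $\varepsilon$ within $T$ calls has*
$$
T\ge \frac{c\,D^2}{(B+\log\frac1\eta)\log D}.
$$

**Theorem 3.2 (Randomized).** *Let $d\ge d_0$, $\varepsilon\le d^{-40}$ and $\nu\ge\varepsilon^{3/2}$, and let the partition be balanced. Suppose a randomized sharded optimizer makes $T$ calls to the round-off oracle and reaches accuracy $\varepsilon$ with probability at least $\frac12$ on every instance. Then*
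$$
T\ge c\,d^2\,\frac{\log\frac1\varepsilon}{B+\log\frac1\varepsilon}.
$$

### 3.3 Communicating through the oracle

Suppose a shard moves one unit along its own gradient block $g_j$. By convexity the loss rises by at least $\|g_j\|$, up to the oracle error. So a shard can signal to the others whenever its gradient is large enough to matter.

**Theorem 3.3 (Matching upper bound).** *Take any partition, any $B\ge0$, and an $\eta$-inexact oracle with $\eta\le\varepsilon/(40\sqrt N)$. A deterministic sharded optimizer reaches accuracy $\varepsilon$ with*
$$
T=O\Big(d\log\tfrac1\varepsilon+\frac{d^2\log^2(d/\varepsilon)}{B+1}\Big).
$$

For $B\le d$, this matches Theorem 3.2 at $\nu=\varepsilon^{3/2}$ up to logarithms. It likewise matches the exact-gradient case of Theorem 3.1 when $\varepsilon\le d^{-2}$. Exact function values alone already suffice for $\tilde O(d^2)$ calls [21]. In these regimes, sharded gradients therefore give no polynomial gain over derivative-free optimization.

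Averaged subgradient descent with projection on $\mathcal D$ is coordinate-wise and has error at most $2/\sqrt T+\eta$. Hence, for a balanced partition with fixed $N$, $B=0$ and $\eta=\varepsilon/(40\sqrt N)$, the deterministic complexity with the inexact oracle is $\tilde\Theta(\min\{\varepsilon^{-2},d^2\})$. Without sharding, subgradient descent stops being optimal at $\varepsilon\approx d^{-1/2}$. Here it stays optimal, up to logarithms, until $\varepsilon\approx1/d$.

Adam does not read the loss, so we also remove that channel.

**Theorem 3.4 (Gradient blocks only).** *Let $B=0$ and withhold the loss.*

*(a) For $N=2$, a deterministic sharded optimizer reaches accuracy $\varepsilon$ in $O(d^2\log^3(d/\varepsilon))$ calls, provided $\|g-\nabla f(\theta)\|\le\varepsilon/20$ at every call.*

*(b) For every partition, including $N=d$, and $g=\nabla f(\theta)$, a randomized sharded optimizer reaches accuracy $\varepsilon$ with probability at least $0.99$ in $\mathrm{poly}(d,\log\frac1\varepsilon)$ calls.*

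The upper bounds count oracle calls and allow exact local arithmetic.

## Conclusion

For nonsmooth convex problems at high accuracy, sharding raises the oracle complexity from $\tilde O(d)$ to $\tilde\Theta(d^2)$ in the precision models above. More memory does not help, and recovering the unsharded rate requires nearly model-sized messages. Three questions remain open. We do not prove a quadratic bound for randomized optimizers with noiseless subgradients. Our hard functions are nonsmooth, so the smooth case is not covered. We also do not determine the best polynomial in Theorem 3.4(b).

## A Proofs of Sec. 3

### A.1 Counting the directions that pass the gate

Let $A$ have independent $\mathcal N(0,\frac1{4m})$ entries, and put $V=\ker A$. We write $P_E$ for the orthogonal projection on a subspace $E$.

For $k\le m$, the singular values of a standard Gaussian $k\times m$ matrix lie in $[\sqrt m-\sqrt k-t,\sqrt m+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$ [22]. So those of $A$ lie in $[\frac1{10},1]$ with probability $1-e^{-\Omega(m)}$. When $\|A\|\le1$, the gate is 1-Lipschitz and

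$$
\|Ay\|\le\|Ax\|+\|x-y\|\le3\sqrt m\,\Gamma_0,\qquad \|y\|\le1+\Gamma_0.\tag{1}
$$

The gate is a maximum of $3m+1$ pieces. For every maximum, we select the gradient of the first maximal piece in a fixed order.

Both lower bounds use a gate $\Gamma\ge\Gamma_0$ and thresholds $\rho,\zeta>0$. A query *passes* if $\Gamma\le\rho$. We maintain a subspace $S$, initially $\{0\}$. If a passing query has $\mathrm{dist}(y,S)>\zeta$, we add $y$ to $S$ before answering.

**Lemma A.1.** *Let $\omega$ be randomness independent of $A$, and let $\mathcal E$ be an event on which $\|A\|\le1$. Suppose that on $\mathcal E$ each of $T$ steps has a symbol in a fixed alphabet $\Sigma$. Suppose also that $\omega$ and the symbols determine the $y$-blocks of the queries and which queries pass. Then*
$$
\mathbb P(\mathcal E\text{ and }\dim S\ge r)\le|\Sigma|^T\big(15\sqrt m\,\rho/\zeta\big)^{kr}.
$$

*Proof.* Fix $\omega$ and a symbol string. If the string produces $r$ additions to $S$, they are fixed vectors $y_1,\dots,y_r$. Each is at distance more than $\zeta$ from the span of the earlier ones. Given $Ay_1,\dots,Ay_{s-1}$, the vector $Ay_s$ is therefore Gaussian with covariance at least $\frac{\zeta^2}{8k}I_k$.

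A ball of radius $R$ in $\mathbb R^k$ has volume at most $(2\pi eR^2/k)^{k/2}$. The conditional probability of $\|Ay_s\|\le R$ is thus at most $(8eR^2/\zeta^2)^{k/2}\le(5R/\zeta)^k$. On $\mathcal E$, the actual string satisfies all $r$ inequalities with $R=3\sqrt m\rho$, by (1). Take a union bound over strings. ∎

### A.2 Proof of Theorem 3.1

**Parameters.** Take $m=2\lfloor c_1D\rfloor$ for a small absolute constant $c_1$. We choose $d_0$ so that $m$ is large. Set

$$
\tau=2\sqrt{\tfrac{\ln m}{m}},\quad n=\lfloor(400\tau)^{-2}\rfloor,\quad \ell=\tfrac1{400\sqrt n},\quad L=\tfrac{4\varepsilon}\ell,\quad\rho=16\varepsilon,\quad\zeta=480\sqrt m\,\varepsilon.
$$

Then $n=\Theta(m/\log m)$ and $\tau\le\ell$. Put $\gamma=2\zeta$ in the exact-gradient case and $\gamma=0$ in the inexact case. In the first case $\varepsilon m^2\le4c_1^2$, and in the second $m\varepsilon^2\le2c_1\eta\le 2c_1\varepsilon$. For small $c_1$, this gives

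$$
n\gamma+\zeta\le\ell/2,\qquad L\le1,\qquad\text{and, in the inexact case, } 2L\zeta\le\eta/2.\tag{2}
$$

Treat the output as query $T+1$. We derive a contradiction from

$$
(T+1)\big(B+3\log\tfrac1\eta\big)\le kn/2.\tag{3}
$$

Since at least one call is always needed, this proves the theorem.

**The adversary.** Draw independent $w_1,\dots,w_n\sim\mathcal N(0,\frac1{4m}I_m)$. Let $S_j$ be $S$ when its dimension is $j$, or the final $S$ if that dimension is never reached. Define $v_i=P_{S_{i-1}^\perp}w_i$ and

$$
f_j(x,y)=\max\Big\{\Gamma_0(x,y),\ \max_{i\le j}L\big(\ell-i\gamma-\langle v_i,y\rangle\big)\Big\}.
$$

The gate pieces come first in the order, followed by the others by increasing $i$. We use $\Gamma=\Gamma_0$. When $\dim S=j<n$, we answer with the rounded value and the selected subgradient of $f_{j+1}$. We stop if $\dim S=n$. The hard function will be $f=f_n$.

The subspace $S_{i-1}$ is determined by $A,w_1,\dots,w_{i-1}$. So are all queries answered while $\dim S\le i-2$.

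**Good events.** With probability at least $0.9$, all of the following hold.

(i) $\|A\|\le1$ and $\|w_i\|\le1$ for all $i$. This follows from Gaussian concentration.

(ii) $|\langle v_i,y\rangle|\le\tau\|y\|$ for every query answered while $\dim S\le i-2$. Each inner product is conditionally a centered Gaussian of variance at most $\|y\|^2/(4m)$. It violates the bound with probability at most $2m^{-8}$, and there are at most $m^3$ pairs.

(iii) Some $z\in V$ has $\|z\|\le\frac12$ and $\langle v_i,z\rangle\ge\ell$ for all $i$. To see this, let $u_i=P_Vv_i$ and $z_i=\sum_{j\le i}u_j$. This is a martingale with $\mathbb E\|z_n\|^2\le n/4$. Hence $\max_i\|z_i\|\le5\sqrt n$ with probability at least $0.99$. Now

$$
\langle v_i,z_n\rangle=\|u_i\|^2+\langle v_i,z_{i-1}\rangle+\sum_{j>i}\langle u_i,v_j\rangle.
$$

The first term is at least $\|P_{V\cap S_{i-1}^\perp}w_i\|^2$, and this subspace has dimension at least $m/4$. So it exceeds $\frac1{20}$ except with probability $e^{-\Omega(m)}$. The second term is conditionally Gaussian. The third is a martingale whose increments are conditionally Gaussian with variance at most $\|u_i\|^2/(4m)$. Except with probability $4m^{-8}$, their absolute values are at most $\tau\|z_{i-1}\|$ and $\tau\sqrt n\|u_i\|$. Therefore $\langle v_i,z_n\rangle\ge\frac1{20}-6\tau\sqrt n\ge\frac1{40}$ for all $i$. Take $z=z_n/(10\sqrt n)$.

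(iv) $\dim S$ never reaches $n$. Let the symbol of a step record whether it passes, the rounded loss, the index of the selected piece and the message. Given the $w_i$, the symbols determine everything that $Y$ sees. Indeed, the pieces of $\|Ax\|_\infty$ have zero $y$-gradient, and $S$ and the $v_i$ can be reconstructed step by step. On (i) the loss lies in $[0,3\sqrt m]$. Since $m\le1/\eta$, we have $|\Sigma|\le2^B\eta^{-3}$. By Lemma A.1 and (3), the probability that (i) holds and (iv) fails is at most $2^{-kn/2}$.

Fix an outcome satisfying (i)–(iv). Then $f$ is convex, 1-Lipschitz and nonnegative, and $f(z,z)=0$.

**The answers are valid for $f$.** Consider a query answered with $f_{j+1}$, and an index $i>j+1$. If the query does not pass, then (ii) and (1) bound piece $i$ by

$$
L\big(\ell+\tau(1+\Gamma_0)\big)\le\rho/2+\Gamma_0/2<\Gamma_0.
$$

If it passes, then $y$ is within $\zeta$ of $S_j$. Both $v_{j+1}$ and $v_i$ are orthogonal to $S_j$. So piece $i$ is at most piece $j+1$ plus $L(2\zeta-\gamma)$.

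In the exact-gradient case, $f$ and $f_{j+1}$ thus have the same value and the same selected subgradient at the query. In the inexact case, $f\ge f_{j+1}$ everywhere, and $f\le f_{j+1}+\eta/2$ at the query by (2). The answer is then $\eta$-inexact.

**The output fails.** If the output does not pass, its value exceeds $16\varepsilon$. If it passes, piece $j+1$ is at least $L(\ell-n\gamma-\zeta)\ge2\varepsilon$. As $f^*=0$, this is a contradiction. ∎

### A.3 Proof of Theorem 3.2

Let $M$ be a standard Gaussian $(k-2)\times m$ matrix, independent of $A$, and put $W=M^\top M$. We first show that its kernel is hard to locate inside $V$, using the adaptive Wishart decomposition of [17].

**Lemma A.2.** *Fix a $k$-dimensional subspace $V$, and let $r=\lfloor k/400\rfloor\ge1$. Consider an algorithm that computes at most $r-1$ adaptive products with $W$. It outputs a unit vector $u\in V$ with $u^\top Wu<\frac1{100k}$ with probability at most $\frac18$.*

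*Proof.* Add $u$ as a last query, so that success depends only on the transcript. We may assume that there are exactly $r$ queries and that they are orthonormal.

Suppose $M$ has $a$ rows and $q$ is a unit query. Write $Mq=\chi e$ with $\|e\|=1$. Then $\chi^2$ is chi-square with $a$ degrees of freedom, and $M^\top e=\chi q+\xi$ with $\xi$ an independent standard Gaussian on $q^\perp$. Moreover,

$$
W=(\chi q+\xi)(\chi q+\xi)^\top+M^\top(I-ee^\top)M.
$$

The last term is an independent Wishart matrix on $q^\perp$ with $a-1$ degrees of freedom. The answer $Wq$ is equivalent to $(\chi,\xi)$.

By induction, the transcript is generated by independent chi-square variables $Z_s$ with $a_s=k-1-s\ge k/2$ degrees of freedom, together with Gaussians whose law does not depend on the number of rows. Now give $M$ four more rows. The likelihood ratio of the transcript is $\prod_s Z_s^2/(a_s(a_s+2))$, with second moment

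$$
\prod_s\frac{(a_s+4)(a_s+6)}{a_s(a_s+2)}\le e^{16r/k}\le e^{0.04}.
$$

The total variation distance is at most $\frac12\sqrt{e^{0.04}-1}<0.11$.

With $k+2$ rows, the restriction of $W$ to $V$ is a $k\times k$ Wishart matrix whose inverse has expected trace $k$. By Markov's inequality, a successful $u$ exists with probability at most $0.01$. ∎

**The function.** Take $m=2\lfloor d/8\rfloor$, and set

$$
\delta=m^4\varepsilon,\qquad\rho=2\delta,\qquad\zeta=\varepsilon^{4/5},\qquad\beta=\tfrac1{20\sqrt m}.
$$

Let $H=W/(4m)$, $h(y)=\frac12y^\top Hy$ and $\Gamma=\max\{\Gamma_0,\beta-y_1\}$. Let $\psi(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. Define

$$
f=\Gamma+\delta\,\psi(h-\Gamma/\delta).
$$

The map $(a,b)\mapsto a+\delta\psi(b-a/\delta)$ is convex and nondecreasing in both arguments. So $f$ is convex, with subgradient

$$
\nabla f=(1-\alpha)\nabla\Gamma+\alpha\delta\,(0,Hy),\qquad\alpha=\psi'(h-\Gamma/\delta)\in[0,1].
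$$

Let $\mathcal E$ be the event that:

- the singular values of $A$ lie in $[\frac1{10},1]$, and $\|H\|\le1$;
- some $z\in V\cap\ker M$ has $\|z\|\le\frac12$ and $z_1\ge\beta$.

The intersection $V\cap\ker M$ is a uniformly random plane. So the second condition fails with probability $1-(1-4\beta^2)^{(m-2)/2}\le0.005$, and $\mathbb P(\mathcal E)\ge0.99$.

On $\mathcal E$, the function $f$ is 1-Lipschitz on $\mathcal D$ and $f(z,z)=\delta/4$. The bound $\psi(t)\ge\frac14+\frac t2$ gives $f^*=\delta/4$ and

$$
f-f^*\ge\tfrac12\Gamma+\tfrac12\delta h.\tag{4}
$$

Also on $\mathcal E$, a query that does not pass has $\alpha=0$ and $f=\Gamma$. Indeed, $\alpha>0$ implies $\Gamma<\delta(1+h)\le\delta(1+2m)\le0.4$. Then $\|y\|\le1.4$, so $h\le1$ and $\Gamma<\rho$.

Let $r=\lfloor k/400\rfloor$. We derive a contradiction from

$$
T\big(B+3\log\tfrac1\varepsilon\big)\le\tfrac{kr}{40}\log\tfrac1\varepsilon.\tag{5}
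$$

In particular, $T\le d^2$.

**A surrogate oracle.** Let $\tilde\Gamma$ be $\Gamma$ rounded to a multiple of $\delta\zeta^2$. At a query that does not pass, the surrogate uses $(\tilde\Gamma,\nabla\Gamma)$. At a passing query, it sets $p=P_Sy$. It then evaluates the formulas for $f$ and $\nabla f$ with $\Gamma$, $h(y)$ and $Hy$ replaced by

$$
\tilde\Gamma,\qquad h(p)+\langle Hp,y-p\rangle,\qquad Hp.
$$

It keeps $\nabla\Gamma$ unchanged, and it adds round-off noise in both cases.

On $\mathcal E$, the three substitutions have errors at most $\delta\zeta^2$, $\zeta^2/2$ and $\zeta$. Since $\psi'$ is $\frac12$-Lipschitz, $\alpha$ changes by at most $\zeta^2$. Since $\delta\le\zeta$, the value and the gradient each change by at most $3\zeta^2$. We can therefore couple the real and surrogate runs so that they differ with probability at most

$$
T(d+1)\frac{3\zeta^2}{2\nu}\le3d^3\varepsilon^{1/10}\le0.01.
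$$

**Few directions pass.** Let $\omega$ consist of $M$, the noise and the optimizer's seed. Let each symbol record whether the query passes, $\tilde\Gamma$, the selected gate piece and the message. Together with $\omega$, these determine the view of $Y$ in the surrogate run. On $\mathcal E$ we have $\Gamma\le3\sqrt m$, so $|\Sigma|\le2^B\varepsilon^{-3}$. Moreover,

$$
15\sqrt m\rho/\zeta=30m^{9/2}\varepsilon^{1/5}\le\varepsilon^{1/20}.
$$

By Lemma A.1 and (5), $\mathbb P(\mathcal E\text{ and }\dim S\ge r)\le\varepsilon^{kr/40}\le0.01$.

**Reduction.** It follows that, with probability at least $0.47$, the event $\mathcal E$ holds and the surrogate run succeeds with $\dim S<r$. Given $A$, such a run can be simulated with at most $r-1$ products with $W$, one for each addition to $S$.

By (4), its output has $\Gamma\le2\varepsilon$ and $h(\hat y)\le2m^{-4}$. Put $y'=P_V\hat y$. By (1) and the singular value bound, $\|\hat y-y'\|\le60\sqrt m\varepsilon$. Hence

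$$
\|y'\|\ge\beta/2,\qquad\|My'\|\le4m^{-3/2}+120m\varepsilon\le5m^{-3/2}.
$$

The unit vector $u=y'/\|y'\|\in V$ satisfies $u^\top Wu\le40000/m^2<\frac1{100k}$ for large $d$. This contradicts Lemma A.2. ∎

### A.4 Proof of Theorem 3.3

We use the certificate form of the center-of-gravity method [6, 20].

**Lemma A.3.** *Let $\mathcal C$ be a convex body of dimension at most $d$ and diameter $\Delta$, and let $\sigma>0$. There is a deterministic rule that proposes $K=O(d\log(2+\Lambda\Delta/\sigma))$ points $\theta_s\in\mathcal C$, receiving after each an arbitrary vector $g_s$ of norm at most $\Lambda$. It returns probability weights $\lambda_s$ such that*
$$
\sum_s\lambda_s\langle g_s,\theta_s-z\rangle\le\sigma\quad\text{for all }z\in\mathcal C.
$$

*Proof.* The claim is trivial if $\sigma\ge\Lambda\Delta$ or some $g_s$ is zero. Otherwise, propose the centroid of the remaining body and keep the half-space $\langle g_s,z-\theta_s\rangle\le0$. Each cut keeps at most a fraction $1-1/e$ of the volume [23].

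Suppose some $z\in\mathcal C$ has $\langle g_s,\theta_s-z\rangle>\sigma$ for all $s$. Then $(1-a)z+a\mathcal C$ survives every cut, where $a=\sigma/(\Lambda\Delta)$. This is impossible once $(1-1/e)^K<a^d$. The minimax theorem now gives $\lambda$. ∎

Every shard runs this rule on the unit ball with $\sigma=\varepsilon/2$. After a query $\theta$ with answer $(\hat f,g)$, the shards must agree on an approximation of $g$. Each rounds its coordinates to accuracy $\varepsilon/(16\sqrt d)$, which takes $O(d\log(d/\varepsilon))$ bits in total. If $B\ge1$, they publish these bits $B$ at a time.

If $B=0$, they take turns. Shard $j$ moves to $\theta+u_j$, where $u_j=g_j/\|g_j\|$, or $u_j=0$ if $g_j=0$. All shards observe the resulting loss $\hat f_j$.

- If $\hat f_j-\hat f>4\eta$, later queries at $\theta$ and $\theta+u_j$ can be told apart. Their losses lie within $2\eta$ of $\hat f$ and $\hat f_j$ respectively. Shard $j$ sends one bit per call by choosing between the two points.
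- Otherwise $\|g_j\|-\eta\le f(\theta+u_j)-f(\theta)\le6\eta$, and all shards replace $g_j$ by zero.

The common approximation is within $7\eta\sqrt N+\varepsilon/16$ of $g$. By convexity, the output $\sum_s\lambda_s\theta_s$ has error at most

$$
\varepsilon/2+\eta+2\big(7\eta\sqrt N+\varepsilon/16\big)\le\varepsilon.
$$

There are $O(d\log\frac1\varepsilon)$ cuts, and each costs $O(1+d\log(d/\varepsilon)/(B+1))$ calls. ∎

### A.5 Proof of Theorem 3.4(a)

Let $x,y$ now denote the full blocks of the two shards $X,Y$. Put $\sigma=\varepsilon/20$. We run Lemma A.3 on unit balls with this $\sigma$ and a common length $K$. When one shard holds still, the other can minimize over its own unit ball to within $3\sigma$. We call this *responding*.

**Probing.** With $y=0$, shard $X$ runs the rule. It obtains points $x_s$, gradient blocks $a_s$ and weights $\lambda_s$, and sets $\bar x=\sum_s\lambda_sx_s$. For each $s$, shard $X$ then holds $x_s$ while $Y$ runs the rule, obtaining points $y_{st}$ and weights $\mu_{st}$. Meanwhile $X$ observes gradient blocks $a_{st}$.

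We say that $X$ *hears* if $\|a_{st}-a_s\|>4\sigma$ for some $(s,t)$. It can then always distinguish $(x_s,0)$ from $(x_s,y_{st})$, so this pair is a channel from $Y$ to $X$.

If $X$ does not hear, the $x$-block of $\nabla f(x_s,y_{st})$ is within $5\sigma$ of $a_s$. Average the subgradient inequalities at $\theta^*$ with weights $\lambda_s\mu_{st}$. The two certificates give

$$
\min_{\|y\|\le1}f(\bar x,y)\le f^*+(\sigma+10\sigma)+(\sigma+2\sigma)=f^*+14\sigma.
$$

Repeat with the roles exchanged. This defines $\bar y$ and whether $Y$ hears.

**Handshake.** On each of its $K^2$ candidate outgoing channels, each shard sends the index of a pair on which it hears, or a dummy index if there is none. If both hear, both now know a working channel in each direction. They run Lemma A.3 on the full unit ball, exchanging gradients rounded with total error $\sigma$, and obtain a $5\sigma$-minimizer. Otherwise they follow the same timetable with points in their unit balls, and we claim nothing about the result.

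**Finishing.** Shard $Y$ holds its block of the joint result if it hears, and $\bar y$ otherwise. Shard $X$ responds with $x'$. Next, $X$ sets $\hat x=x'$ if it hears, and $\hat x=\bar x$ otherwise. In every case, $\min_{\|y\|\le1}f(\hat x,y)\le f^*+17\sigma$. Finally $Y$ responds to $\hat x$, giving error at most $20\sigma$. The number of calls is $O(K^2\log K+Kd\log(d/\varepsilon))$. ∎

### A.6 Proof of Theorem 3.4(b)

With many shards, the difficulty is that influence may be detected in one direction only. We let the influencing shards work at much finer scales than those they influence.

Replace $f$ by $F=f+2\sum_i(|\theta_i|-1)_+$, where the sum is over coordinates. Each shard can compute its block of a fixed subgradient selection $G$ of $F$. The function $F$ is $\Lambda$-Lipschitz with $\Lambda=3\sqrt d$, and its minimum is $f^*$. Its minimum over any set of coordinates is attained with those coordinates in $[-1,1]$.

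**Links.** A *test pair for $j$* is a pair of past queries, at publicly known times, that can differ only in block $j$. If $G_i$ differs between the two, shard $i$ records a link $j\to i$.

To let $j$ send a bit, all shards replay every test pair for $j$, with $j$ choosing the endpoint. Every shard with a link from $j$ receives the bit. With $N$ rounds of relaying, messages travel along all directed paths on a fixed timetable.

Write $j\preceq i$ if $j=i$ or there is a path from $j$ to $i$. The *classes* are the strongly connected components. Give a class $C$ containing $i$ the rank

$$
N\big(|\{j:j\preceq i\}|-1\big)+\min C\in\{1,\dots,N^2\}.
$$

Distinct classes have distinct ranks, and strict predecessors have smaller rank. By relaying lists of incoming links, each shard learns its class and its rank. A class can act as a single agent by exchanging rounded gradients.

**An epoch.** Put $\sigma=\varepsilon/(24d)$ and $\log\frac1q=C_0(N^2+\log\frac d\varepsilon)$ for a large absolute constant $C_0$. Define

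$$
r_a=q^{N^2+1-a},\qquad R_a=7d\,r_a/\sigma\le\sigma\qquad(0\le a\le N^2).
$$

For $a=1,\dots,N^2$, the class $C$ of rank $a$, if there is one, takes a turn of fixed length. Lower ranks hold their results and higher ranks hold zero. Let $\phi$ be $F$ as a function of the coordinates of $C$. The class does two things.

1. Using Lemma A.3, it finds $\bar\theta_C$ with entries in $[-1,1]$ and $\phi(\bar\theta_C)\le\min\phi+r_a$. This is its result.
2. It runs Lemma A.3 with accuracy $r_a$ on the ball of radius $R_a$ around $\bar\theta_C$. It perturbs every coordinate of every proposed point by independent uniform noise on $[-r_a,r_a]$. It rounds gradients with error at most $r_a$.

A common length $K=O(dN^2\log\frac1q)$ suffices for all these runs. Let $x_s$ be the perturbed points of step 2, $G_s$ their exact gradient blocks, and $\lambda_s$ the weights. For all $z$ in the ball, $\sum_s\lambda_s\langle G_s,x_s-z\rangle\le6d\,r_a$. Also $\langle G_s,x_s-\bar\theta_C\rangle\ge\phi(x_s)-\phi(\bar\theta_C)\ge-r_a$. Maximizing over $z$ gives

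$$
\Big\|\sum_s\lambda_sG_s\Big\|\le7d\,r_a/R_a=\sigma,\qquad\text{and also}\qquad\|x_s-\bar\theta_C\|\le2R_a.
$$

Each class now converts its weights to the common sequence $\omega_u=\frac1K(1-\frac1K)^{u-1}$. At stage $u$ the unassigned mass is $K\omega_u$. So some index $s(u)$ has at least $\omega_u$ left, and the class assigns that amount. After $U=\lceil K\ln(\Lambda/\sigma)\rceil$ stages,

$$
\Big\|\sum_{u\le U}\omega_uG_{s(u)}\Big\|\le2\sigma.\tag{6}
$$

Let $\theta^u$ be the point at which every class plays its own $x_{s(u)}$. For each $u$, the shards walk from $0$ to $\theta^u$. The steps are indexed by pairs $(a,j)$ in lexicographic order. At step $(a,j)$, shard $j$ switches to its block of $\theta^u$ if its rank is $a$. Consecutive points of this walk become test pairs for $j$, and the epoch ends by recording the new links.

We run $N^2+1$ epochs **with the same random seed** and output the last $\bar\theta$. Apart from the queries used for communication, an epoch is determined by the seed and the relation $\preceq$. The relation can grow at most $N^2$ times, and once an epoch leaves it unchanged, all later epochs repeat. So the last epoch leaves it unchanged.

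**Higher ranks have no effect.** Consider the last epoch and a class $C$ of rank $a$. No shard of higher rank is a predecessor of $C$. So $G_C$ does not change when such a shard switches during a walk. Thus $G_C(\theta^u)$ equals the gradient block at the point where higher ranks are still zero.

**Lower ranks have little effect.** At that point, the lower ranks are within $2\sqrt NR_{a-1}$ of their results. This changes the function $\phi$ uniformly by at most $e=6dR_{a-1}$. Hence $G_C(\theta^u)$ satisfies the subgradient inequality for $\phi$ at $x=x_{s(u)}$ up to $2e$.

Fix a coordinate vector $b$ and put $t=\sqrt{er_a}$. The $b$-components of $G_C(\theta^u)$ and $G_{s(u)}$ both lie in one interval, of length

$$
\frac{\phi(x+tb)+\phi(x-tb)-2\phi(x)+4e}{t}.
$$

The second difference of a convex $\Lambda$-Lipschitz function has integral at most $2\Lambda t^2$ along a line. For a fixed relation $\preceq$ and a fixed index $s$, the point $x_s$ is conditionally uniform on a cube of side $2r_a$. So the expected length at $x_s$ is at most

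$$
\frac{\Lambda t}{r_a}+\frac{4e}t\le7\sqrt d\,\sqrt{42d^2q/\sigma}.
$$

Apply Markov's inequality, with a union bound over the $K$ indices, the $d$ coordinates and the at most $2^{N^2}$ relations. All these lengths are at most $\sigma/\sqrt d$, except with probability $O(2^{N^2}Kd^3\sigma^{-3/2}\sqrt q)\le0.01$. On this event, $\|G_C(\theta^u)-G_{s(u)}\|\le\sigma$ for every class and every $u$.

**Accuracy and cost.** With (6), we get $\|\sum_u\omega_uG(\theta^u)\|\le3\sigma\sqrt N$. We also have $\sum_u\omega_u\ge\frac12$, $\|\theta^u-\bar\theta\|\le2\sigma\sqrt N$ and $\|\bar\theta-\theta^*\|\le2\sqrt d$. Averaging the subgradient inequalities gives

$$
f(\bar\theta)-f^*\le4\Lambda\sigma\sqrt N+12\sigma\sqrt{Nd}\le24d\sigma=\varepsilon.
$$

The numbers of epochs, cuts, test pairs and message bits are all polynomial in $d$ and $\log\frac1\varepsilon$. So is the number of calls. ∎
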